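# Why Estimators of Controlled Direct Effects Must Weight or Impute

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines which nuisance functions can be used to estimate a controlled direct effect or, more generally, a g-formula with $K$ time points. Suppose the confounders are continuous. Models for finitely many continuous features of the conditional distributions then guarantee uniformly consistent estimation of the g-formula if and only if, at every time point, these features determine the propensity score or the iterated outcome regression. In every such parametrization, the minimax bias is, up to constants, the product of the uncertainties left in these two functions. Up to reparametrization, there are exactly $2^K$ strategies of minimal size. Further strategies appear when the distribution of the posttreatment confounders is modeled. For $K=2$ and discrete posttreatment confounders, we find all of them.

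## 1 Introduction

Mediation analysis asks whether a treatment acts through a given intermediate variable. When the treatment also affects confounders of the mediator, a standard target is the controlled direct effect (CDE), which compares two treatments with the mediator held fixed (Robins and Greenland, 1992; Pearl, 2001). Under sequential ignorability, the CDE is a difference of two g-formulas (Robins, 1986). With continuous covariates, it cannot be estimated uniformly well unless something is modeled (Robins and Ritov, 1997).

Zhou (2020) lists five choices of what to model. One is g-computation. The other four use either weighting or imputation for the treatment and either weighting or imputation for the mediator, and he combines them in a quadruply robust estimator. With $K$ time points, the same choices lead to $2^K$-robust estimators (Molina et al., 2017; Rotnitzky et al., 2017). Lists of this kind are found by rearranging the g-formula, which cannot show that they are complete. One could instead model density ratios, retrospective regressions, odds ratios, quantiles, or features that no one has yet proposed.

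In other problems, such a change of parametrization matters. The conditional odds ratio has doubly robust estimating functions in one parametrization but not in another (Robins and Rotnitzky, 2001; Chen, 2007), and Díaz et al. (2021) use retrospective regressions to avoid modeling a mediator density. Existing lower bounds do not address this possibility, because they fix the nuisance functions in advance. This holds both for Robins and Ritov (1997) and for the recent structure-agnostic bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu et al., 2026). The question closest to ours is that of Rotnitzky et al. (2021), who ask whether a parameter can have the mixed bias property for two different pairs of nuisance functions.

This letter lets both the nuisance functions and the estimator vary. Proposition 1 finds the minimax bias, up to constants, of every finite system of nuisance functions, and shows that it vanishes only for systems that weight or impute. Proposition 2 shows that the $2^K$ known strategies are the only minimal ones. Proposition 3 shows that targeting the CDE as a contrast adds one further option, g-estimation. Proposition 4 removes all restrictions on the nuisance functions for $K=2$ and leads to a formula that uses none of the five known strategies.

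## 2 Notation, Assumptions, and Nuisance Systems

We observe $n$ independent copies of $O=(Z_1,A_1,\ldots,Z_K,A_K,Y)$ and write $X=Z_1$ and $\bar Z_k=(Z_1,\ldots,Z_k)$. Fix a treatment sequence $(a_1,\ldots,a_K)$. Let $D_k$ be the event $\{A_1=a_1,\ldots,A_k=a_k\}$, with $D_0$ the sure event. In mediation analysis, $K=2$, $O=(X,A,Z,M,Y)$, and $(a_1,a_2)=(a,m)$. We make two assumptions:

1. support: each $A_k$ has finitely many levels (at least two), each $Z_k$ lies in a unit cube, and $Y\in[0,1]$. The law of $O$ has a positive density with respect to counting measure for the $A_k$, Lebesgue measure for the $Z_k$, and a fixed nondegenerate probability measure for $Y$;
2. positivity: for some $\epsilon>0$, every treatment sequence has probability at least $\epsilon$ given $\bar Z_K$.

No smoothness in the covariates is assumed. Assumption 2 is stronger than sequential positivity, so our lower bounds do not rely on poor overlap.

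Let $P_{\bar z_k}$ be the conditional law, given $\bar Z_k=\bar z_k$, of all remaining variables $(A_1,\ldots,A_K,Z_{k+1},\ldots,Z_K,Y)$. Let $\mathcal Q_k^\epsilon$ be the set of laws of these variables that have a positive density and give every treatment sequence probability at least $\epsilon$ given $(Z_{k+1},\ldots,Z_K)$. Put $\mathcal Q_k=\bigcup_\epsilon\mathcal Q_k^\epsilon$. These sets are convex. For $Q\in\mathcal Q_k$ with $k<K$, let $Q_z\in\mathcal Q_{k+1}$ be its conditional law given $Z_{k+1}=z$.

The propensity scores and iterated regressions are
$$
\pi_k(Q)=Q(D_k\mid D_{k-1}),\qquad \mu_K(Q)=\mathbb E_Q[Y\mid D_K],\qquad \mu_k(Q)=\mathbb E_Q[\mu_{k+1}(Q_{Z_{k+1}})\mid D_k].
$$
The estimand is the g-formula
$$
\psi(P)=\mathbb E[\mu_1(P_X)]. \tag{1}
$$
For $K=2$, it equals $\mathbb E[Y(a,m)]$ under consistency and sequential ignorability, and $(\pi_1,\pi_2,\mu_1,\mu_2)$ are Zhou's $(\pi_a,\pi_m,\nu_y,\mu_y)$.

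A *nuisance system* $\eta=(\eta_1,\ldots,\eta_K)$ consists of maps
$$
\eta_k:\mathcal Q_k\to\mathbb R^{d_k},\qquad 0\le d_k<\infty,
$$
that are continuous in total variation on each $\mathcal Q_k^\epsilon$. Its nuisance functions are $\bar z_k\mapsto\eta_k(P_{\bar z_k})$. For $K=2$, examples include $\pi_k$, $\mu_k$, $\Pr[A=a\mid x,z,m]$, $\mathbb E[Z\mid x,a]$, $\mathbb E[Y\mid x,a,m]$, conditional variances, and conditional effects. Any finite number of them may be used together. Some condition like continuity is needed, since a single discontinuous number can encode an entire distribution.

A *working model* $\mathcal W$ is a finite list of candidates $(c_1,\ldots,c_K)$ for the nuisance functions. Given tolerances $\delta_k\in[0,\infty)^{d_k}$, we say that $P$ *fits* $\mathcal W$ if some candidate satisfies $|\eta_k(P_{\bar z_k})-c_k(\bar z_k)|\le\delta_k$ coordinatewise, for all $k$ and almost all $\bar z_k$. Correct specification corresponds to $\delta=0$. For fixed $\epsilon$ and $\delta$, the *minimax bias* of the system is
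$$
B=\sup_{\mathcal W}\ \limsup_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\text{ fits }\mathcal W}\mathbb E_P|\hat\psi-\psi(P)|,
$$
where $P$ satisfies assumptions 1–2 and the infimum is over all estimators.

The system is *sufficient* if $B=0$ at $\delta=0$ for every $\epsilon$. In words, an analyst who has narrowed the nuisance functions down to finitely many possibilities can always estimate $\psi$ uniformly consistently.

## 3 Imputation and Weighting

Call $Q,Q'\in\mathcal Q_k$ *confusable* if $|\eta_k(Q)-\eta_k(Q')|\le2\delta_k$ and, when $k<K$, the laws $Q_z$ and $Q'_z$ are confusable for almost all $z$. At $\delta=0$ this is an equivalence relation, whose classes we call *level sets*. Write $\Delta$ for the difference of a quantity between two laws, and define
$$
\omega_k=\sup\big\{|\Delta\pi_k|\,|\Delta\mu_k| : Q,Q'\in\mathcal Q_k^\epsilon\text{ confusable}\big\}.
$$

**Proposition 1.** *Under assumptions 1–2, for every nuisance system and every tolerance,*
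$$
\frac1{16}\max_k\omega_k\ \le\ B\ \le\ \frac1\epsilon\sum_{k=1}^K\omega_k. \tag{2}
$$
*The lower bound holds at every sample size and uses only working models with two candidates. With $J$ candidates, some estimator has risk at most the upper bound plus $C\sqrt{\log(2J)/n}$, where $C$ depends only on $K$ and $\epsilon$.*

*In particular, $\eta$ is sufficient if and only if, for every $k$ and on every level set in $\mathcal Q_k$, either $\pi_k$ or $\mu_k$ is constant.*

Thus the product of errors that governs the bias of multiply robust estimators is not peculiar to their parametrization. Whatever is modeled, its worst-case value depends, up to constants, only on what it reveals about $\pi_k$ and $\mu_k$. The constants do not depend on the number of nuisance functions.

To see why, draw a label $U$ with $\Pr[U=i]=\lambda_i>0$, and then draw data from $Q^U$, where $Q^1,\ldots,Q^l\in\mathcal Q_k$. Let $\bar Q=\sum_i\lambda_iQ^i$. The bias from failing to adjust for $U$ is measured by the *gap*
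$$
g_k=\mathbb E[\mu_k(Q^U)\mid D_{k-1}]-\mu_k(\bar Q).
$$
It obeys a version of the usual omitted-confounder formula:
$$
g_k=-\frac{\operatorname{Cov}[\pi_k(Q^U),\mu_k(Q^U)\mid D_{k-1}]}{\pi_k(\bar Q)}+\mathbb E[g_{k+1}(Z_{k+1})\mid D_k]. \tag{3}
$$
Here $g_{k+1}(z)$ is the gap of the laws $Q^i_z$ with weights $\Pr[U=i\mid Z_{k+1}=z]$, and $g_{K+1}=0$.

A label that leaves the nuisance functions unchanged can be hidden in the fine structure of $X$, so $B$ is comparable to the largest first-stage gap. The main step is to show that nuisance functions at earlier stages cannot remove a gap that arises later. We distribute two confusable laws over the values of the intervening confounder in two complementary ways. The Borsuk–Ulam theorem provides an arrangement for which any given finite list of continuous summaries agrees.

For example, let $K=2$ and $\eta_2=\mathbb E[\mathbb I(M=m)Y\mid x,a,z]=\pi_2\mu_2$. Let $\eta_1$ be any finite list, which may include both $\pi_1$ and $\mu_1$. The values $(\pi_2,\mu_2)=(0.8,0.2)$ and $(0.2,0.8)$ are confusable. The construction gives laws with $\psi=0.5$ that cannot be distinguished from a law with $\psi=0.32$. All nuisance functions are constant under these laws. Hence, in any working model that contains the two resulting candidates, every estimator has worst-case error at least $0.09$ at every sample size.

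## 4 Minimal Systems and Quadruple Robustness

Proposition 1 allows the choice between weighting and imputation to change from one level set to another. In the smallest systems, it cannot. Call $Q\in\mathcal Q_1$ *nondegenerate* if, for each $k\ge2$ and almost all $(z_2,\ldots,z_{k-1})$, the regression $\mu_k$ is not almost everywhere constant in $z_k$.

**Proposition 2.** *Under assumptions 1–2, a sufficient system has $d_k\ge1$ for every $k$. If it has exactly $K$ coordinates, there is a choice $\xi_k\in\{\pi_k,\mu_k\}$, $k=1,\ldots,K$, such that two nondegenerate laws share a level set of $\eta$ if and only if they share a level set of $\xi$. Conversely, each of these $2^K$ systems $\xi$ is sufficient.*

For $K=2$, two nuisance functions are therefore necessary. Any two that suffice are a reparametrization of one of the following pairs:

| Pair | Strategy in Zhou (2020) |
|---|---|
| $(\mu_1,\mu_2)$ | pure imputation |
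| $(\pi_1,\mu_2)$ | imputation-then-weighting |
| $(\pi_1,\pi_2)$ | pure weighting |
| $(\mu_1,\pi_2)$ | weighting-then-imputation |

This gives quadruple robustness an optimality property that does not depend on parametrization. Suppose that a procedure, for arbitrary working models, is uniformly consistent whenever one of several pairs of nuisance functions is correctly modeled. Each pair is then sufficient, and so is equivalent to one of these four. In the same sense, $2^K$-robustness is maximal with $K$ time points.

## 5 Contrasts and G-Estimation

The CDE might be estimable when its two components are not. Let $K=2$ and $a\ne a'$, and use a superscript $b\in\{a,a'\}$ for quantities defined by the sequence $(b,m)$. Define sufficiency as before, with estimand $\psi^a-\psi^{a'}$.

**Proposition 3.** *Under assumptions 1–2, a nuisance system is sufficient for the CDE if and only if both of the following hold.*

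1. *On every level set in $\mathcal Q_2$ and for each $b$, either $\pi_2^b$ or $\mu_2^b$ is constant.*
2. *On every level set in $\mathcal Q_1$, either (i) for each $b$, one of $\pi_1^b$ and $\mu_1^b$ is constant, or (ii) both $\pi_1^a/\pi_1^{a'}$ and $\mu_1^a-\mu_1^{a'}$ are constant.*

Option (ii) models the conditional effect and the odds of one treatment against the other. These are the ingredients of g-estimation (Robins, 1999; Goetgeluk et al., 2008). Weighting, imputation, and g-estimation thus emerge from a definition that mentions none of them. When treatment is binary, the odds determine the propensity score, so a system suffices for the CDE exactly when it suffices for both means.

## 6 Models for the Posttreatment Confounders

G-computation models an entire conditional density, so it is not a finite system, although it determines $(\mu_1,\mu_2)$. To see what else such models permit, we return to $\psi$ with $K=2$ and let $\eta$ be a completely arbitrary map on $\mathcal Q_1$. A working model now lists finitely many candidates for $x\mapsto\eta(P_x)$. We allow $Z$ to be continuous or finite-valued. In the latter case, integrals over $z$ are sums.

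For $Q\in\mathcal Q_1$, let $s(z)$ be the joint density of $(A,Z,M)$ at $(a,z,m)$. Write $\pi_2(z)$ and $\mu_2(z)$ for their values at $Q_z$, and put $w(z)=1/\pi_2(z)$. In this section, $\mathcal Q_1$ contains only laws for which $s$ is bounded and bounded away from zero. Call a set $S\subset\mathcal Q_1$ *flat* if $g_1=0$ for every finite mixture of its members.

When $Z$ is finite-valued, add an index $*$ with
$$
s(*)=1,\qquad w(*)=-\pi_1,\qquad \mu_2(*)=\mu_1.
$$
Divide the indices into *blocks* by placing $z$ and $z'$ together when $s(z)/s(z')$ is constant on $S$. On a block $C$, the inner product $\langle u,v\rangle=\sum_{z\in C}s(z)u(z)v(z)$ is then the same, up to scale, for all laws in $S$.

**Proposition 4.** *The map $\eta$ is sufficient if and only if each of its level sets $S$ is flat. Moreover:*

1. *Suppose $Z$ is continuous and $S$ contains two laws for which $s'(z)/s(z)$ is one-to-one in $z$. Then $S$ is flat if and only if $\pi_1$ or $\mu_1$ is constant on $S$ and, for some measurable set $E$, all laws in $S$ share $\mu_2$ almost everywhere on $E$ and $\pi_2$ almost everywhere off $E$.*
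2. *Suppose $Z$ is finite-valued. Then $S$ is flat if and only if each block $C$ has a subspace $V\subset\mathbb R^C$, with orthogonal projection $\Pi$, and a skew-adjoint map $T:V\to V$ such that the vectors*
$$
w-\Pi w\qquad\text{and}\qquad\Pi\mu_2-T\Pi w
$$
*are constant on $S$. Here $w$ and $\mu_2$ are restricted to $C$.*

Part 1 says that any other strategy must constrain the distribution of $Z$ severely. Suppose that, when only the density of $Z$ given $A=a$ varies, $\eta$ depends on it through finitely many continuous summaries. This covers the cumulative weight $1/(\pi_1\pi_2)$ and the centered regression $\mu_2-\mu_1$, which fall outside Section 2. Then every law is a limit of laws whose level sets meet the hypothesis of part 1 (Appendix E).

In part 2, a block with one index allows only $V=\{0\}$, which is weighting, or $V=\mathbb R$, which is imputation. Larger blocks allow a continuum of other strategies.

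For a concrete example, valid for either type of $Z$, define
$$
\bar\mu(x)=\mathbb E[Y\mid x,a,m],\qquad c(x,z)=\frac{\mu_2(x,z)-\bar\mu(x)}{\pi_1(x)}.
$$
Averaging $\mu_2=\bar\mu+\pi_1c$ over $Z$ given $(X,A=a)$ gives a sixth representation:
$$
\psi=\mathbb E\Big[\frac{\mathbb I(A=a)\mathbb I(M=m)Y}{\int s(X,z)\,dz}+\mathbb I(A=a)\,c(X,Z)\Big]. \tag{4}
$$
Once $s$ is fixed, $\mu_2$, $\bar\mu$, and $\pi_1$ are linear in $Q$, so fixing $c$ is a linear constraint. The level sets of $(s,c)$ are therefore convex, and by (4), $\mu_1$ is linear on them. Hence $(s,c)$ is sufficient.

Yet $\bar\mu$ and the joint density of $(A=a,Z)$ can vary while $(s,c)$ stays fixed. In general, this pair determines neither propensity score, neither outcome regression, nor the law of $Z$ given $(X,A=a)$. For binary $Z$, the constraint $\sum_zs(z)c(z)=0$ leaves three scalar functions of $x$ to model, the same number as in each classical strategy. Proposition 1 therefore needs both continuous confounders and finitely many nuisance functions. We do not give an explicit list of the exceptional strategies for continuous $Z$ or for $K\ge3$.

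## A Proof of Equation (3) and a Reduction to Mixtures

By Bayes' rule,
$$
\mathbb E[\mu_k(Q^U)\mid D_k]=\frac{\mathbb E[\pi_k(Q^U)\mu_k(Q^U)\mid D_{k-1}]}{\mathbb E[\pi_k(Q^U)\mid D_{k-1}]},
$$
and the denominator is $\pi_k(\bar Q)$. Thus $\mathbb E[\mu_k(Q^U)\mid D_{k-1}]-\mathbb E[\mu_k(Q^U)\mid D_k]$ is the first term of (3). For $k<K$,
$$
\mathbb E[\mu_k(Q^U)\mid D_k]-\mu_k(\bar Q)=\mathbb E\big[\mu_{k+1}(Q^U_{Z_{k+1}})-\mu_{k+1}(\bar Q_{Z_{k+1}})\mid D_k\big],
$$
and conditioning on $Z_{k+1}$ gives the second term. For $k=K$, both terms on the left equal $\mathbb E[Y\mid D_K]$. This proves (3).

With $\rho_i=\Pr[U=i\mid D_{k-1}]$, the covariance in (3) equals
$$
\sum_{i<j}\rho_i\rho_j\,\Delta_{ij}\pi_k\,\Delta_{ij}\mu_k, \tag{5}
$$
where $\Delta_{ij}$ is the difference between $Q^i$ and $Q^j$.

The next lemma reduces estimation to a question about mixtures. Its lower bound uses the randomization idea of Robins and Ritov (1997). Its upper bound uses convex duality in the manner of Donoho and Liu (1991) and Juditsky and Nemirovski (2020). Convexity of level sets plays a related role in Frongillo and Kash (2021) and Ying (2024).

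Let $\theta$ be $\mu_1$ or $\mu_1^a-\mu_1^{a'}$, and let $\psi(P)=\mathbb E\,\theta(P_X)$. Cover $\mathcal Q_1^\epsilon$ by arbitrary sets, called *cells*. A candidate assigns a cell to each $x$, and $P$ fits it if $P_x$ lies in that cell for almost all $x$. The working models of Sections 2, 5, and 6 all have this form. Define
$$
\kappa=\sup\Big|\sum_i\lambda_i\theta(Q^i)-\theta(\bar Q)\Big|,
$$
where the supremum is over finite mixtures of laws from a single cell.

**Lemma 1.** *For every $n$, the supremum of the minimax risk over working models with two candidates is at least $\kappa/2$. For any $J$ candidates, the minimax risk is at most $2\kappa+C\sqrt{\log(2J)/n}$.*

*Proof of the lower bound.* Take $Q^1,\ldots,Q^l$ in one cell. As candidates, use this cell and a cell containing $\bar Q$, both constant in $x$. Let $X$ be uniform, and let $\bar P$ have $\bar P_x=\bar Q$ for all $x$.

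Construct a random law $P$ by dividing the cube into $N$ equal slabs and assigning $Q^i$ to each slab independently with probability $\lambda_i$. Every realization fits the first candidate. Also, $\psi(P)$ is within $N^{-1/2}$ of $\sum_i\lambda_i\theta(Q^i)$ in mean absolute value.

With probability at least $1-n^2/N$, the observations fall in distinct slabs. Conditional on this event, the sample has the same distribution under the random law as under $\bar P$. We may assume $|\hat\psi|\le1$. By the triangle inequality, the average risk under $P$ and the risk under $\bar P$ sum to at least
$$
\Big|\sum_i\lambda_i\theta(Q^i)-\theta(\bar Q)\Big|-O(n^2/N+N^{-1/2}).
$$
Let $N\to\infty$.

*Proof of the upper bound.* We first check that $\psi$ is Lipschitz. Let $r_k$ and $s_k$ be the subprobability densities of $\bar Z_k$ on $D_{k-1}$ and $D_k$, and put $u_k=s_k\mu_k$. The functions $r_k$, $s_k$, and $u_K$ are linear $L_1$-contractions of the density of $P$. Moreover,
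$$
u_{k-1}=\int r_ku_k/s_k\,dz_k,
$$
and the g-formula is $u_0$. On the convex set $\{0\le u\le s,\ 0<\epsilon r\le s\le r\}$, the partial derivatives of $ru/s$ are bounded by $1/\epsilon$. Hence $|\psi(P)-\psi(P')|\le L\|P-P'\|_1$ for some $L=L(K,\epsilon)$.

Let $\mathcal P_\alpha$ be the set of laws fitting candidate $\alpha$. Conditioning on $X$ shows that, for every finite mixture from $\mathcal P_\alpha$,
$$
\Big|\sum_i\lambda_i\psi(P^i)-\psi\Big(\sum_i\lambda_iP^i\Big)\Big|\le\kappa.
$$
Consequently, for every finite mixture of pairs $(P^i,P'^i)\in\mathcal P_\alpha\times\mathcal P_\beta$,
$$
\min_{\|h\|_\infty\le L}\ \sum_i\lambda_i\big[\psi(P^i)-\psi(P'^i)-(P^i-P'^i)h\big]\le2\kappa,
$$
where $Ph=\int h\,dP$. The objective is affine in $h$ and in the mixing distribution. It is weak* continuous in $h$, which ranges over a weak* compact convex set. Under these conditions, the minimum and the supremum over mixtures can be exchanged (Fan, 1953). We obtain $h_{\alpha\beta}$ with $\|h_{\alpha\beta}\|_\infty\le L$ and
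$$
\psi(P)-\psi(P')\le2\kappa+(P-P')h_{\alpha\beta}\qquad\text{for all }P\in\mathcal P_\alpha,\ P'\in\mathcal P_\beta. \tag{6}
$$

Let $\mathbb P_n$ be the empirical law and put $e_n(P)=\max_{\alpha,\beta}|(\mathbb P_n-P)h_{\alpha\beta}|$. Choose $\hat P\in\bigcup_\alpha\mathcal P_\alpha$ to minimize $e_n$ within $n^{-1/2}$. The choice can be made measurably from a countable subset, because $e_n$ involves finitely many moments. Applying (6) in both directions gives
$$
|\psi(\hat P)-\psi(P)|\le2\kappa+2e_n(P)+n^{-1/2}.
$$
Finally, Hoeffding's lemma gives $\mathbb E_Pe_n(P)\le L\sqrt{2\log(2J^2)/n}$. ∎

## B Proof of Proposition 1

Here a cell consists of the laws whose nuisance functions are within $\delta$ of given functions. Two laws share a cell exactly when they are confusable, since the midpoint of their nuisance functions can serve as the center.

For the upper bound, consider pairwise confusable laws in $\mathcal Q_k^\epsilon$. Expression (5) is at most $\omega_k/2$ in absolute value, and $\pi_k(\bar Q)\ge\epsilon$. Their conditional laws are again pairwise confusable for almost all $z$. Iterating (3) gives $\kappa\le\sum_k\omega_k/(2\epsilon)$, and Lemma 1 applies.

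For the lower bound, let $\gamma_k$ be the supremum of $|g_k|$ over mixtures of two confusable laws in $\mathcal Q_k^\epsilon$, and put $\gamma_{K+1}=0$.

**Lemma 2.** *For every $k<K$, $\gamma_k\ge\gamma_{k+1}$.*

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere in $\mathbb R^{d+1}$ to $\mathbb R^d$ takes the same value at some pair $t,-t$ (Borsuk, 1933). The partition below comes from Pinkus's (1976) proof of the theorem of Hobby and Rice (1965). DeVore et al. (1989) use the same topological principle to limit what finitely many continuous parameters can encode.

*Proof.* Let $Q,Q'\in\mathcal Q_{k+1}^\epsilon$ be confusable, with densities $q,q'$. Let $g$ be their gap under weights $(\lambda,1-\lambda)$.

For a unit vector $t\in\mathbb R^{d_k+2}$, cut the cube of $Z_{k+1}$ along its first coordinate into consecutive slabs of widths $t_1^2,\ldots,t_{d_k+2}^2$. Let $E_t$ be the union of the slabs with $t_i>0$. Then $E_{-t}$ is the complement of $E_t$ up to a null set. The map $t\mapsto\mathbb I_{E_t}$ is continuous in $L_1$, because a slab has zero width when its coordinate changes sign.

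Let $R^t\in\mathcal Q_k^\epsilon$ have density proportional to
$$
\lambda\,\mathbb I(z\in E_t)\,q+(1-\lambda)\,\mathbb I(z\notin E_t)\,q'.
$$
The map $t\mapsto(\eta_k(R^t),\operatorname{vol}E_t)\in\mathbb R^{d_k+1}$ is continuous. Hence there is a $t$ with
$$
\eta_k(R^t)=\eta_k(R^{-t}),\qquad \operatorname{vol}E_t=\tfrac12.
$$
At almost every $z$, the conditional laws of $R^t$ and $R^{-t}$ are $Q$ and $Q'$ in some order. So $R^t$ and $R^{-t}$ are confusable.

Mix them with equal weights. After $Z_{k+1}$ is integrated out, both have density $\lambda q+(1-\lambda)q'$. They therefore have the same $\pi_k$, and the covariance in (3) vanishes. Their normalizing constants are equal, so given $Z_{k+1}=z$, the mixture puts weight $\lambda$ on $Q$ and $1-\lambda$ on $Q'$. Thus $g_{k+1}(z)=g$ for almost all $z$, and $g_k=g$. ∎

Now take any confusable pair in $\mathcal Q_k^\epsilon$, and choose its weights so that $\rho_1=\rho_2=1/2$. Since $\pi_k(\bar Q)\le1$, equations (3) and (5) and Lemma 2 give
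$$
\tfrac14|\Delta\pi_k\,\Delta\mu_k|\le\gamma_k+\gamma_{k+1}\le2\gamma_1\le2\kappa.
$$
Hence $\kappa/2\ge\omega_k/16$, and Lemma 1 gives the lower bound.

By (2), sufficiency is equivalent to $\Delta\pi_k\Delta\mu_k=0$ for every pair in every level set. Suppose two members of a level set differ in $\pi_k$. They then share $\mu_k$. Any third member differs from one of them in $\pi_k$, and so has the same $\mu_k$. Thus the pairwise condition holds exactly when one of the two quantities is constant. ∎

## C Proof of Proposition 2

The systems $\xi$ are continuous by the Lipschitz argument in Appendix A, and sufficient by Proposition 1.

If $d_K=0$, all of $\mathcal Q_K$ is one level set, on which neither $\pi_K$ nor $\mu_K$ is constant. If $d_k=0$ for some $k<K$, take $R,R'\in\mathcal Q_{k+1}$ that differ both in $\mu_{k+1}$ and in the probability of $D_k$ given $D_{k-1}$. Use them as the conditional laws on two halves of the cube of $Z_{k+1}$. Putting nearly all the mass on one half or on the other gives two laws in one level set that differ in both $\pi_k$ and $\mu_k$. So sufficiency requires $d_k\ge1$ for all $k$.

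**Lemma 3.** *Let $\pi$ and $\mu$ be ratios of affine functions, with positive denominators, on a convex set. Suppose the range of $(\pi,\mu)$ is a product of nonempty open intervals. Let $\eta$ be real-valued and continuous along segments, and suppose that $\Delta\eta=0$ implies $\Delta\pi\Delta\mu=0$. Then $\eta$ is a one-to-one function of $\pi$ or a one-to-one function of $\mu$.*

*Proof.* The function $\eta$ is not constant, so its range is an interval with interior. Let $c$ be an interior value. As in Appendix B, one of $\pi,\mu$ is constant on $\{\eta=c\}$, say $\pi=p$.

The sets $\{\pi<p\}$ and $\{\pi>p\}$ are nonempty and convex, and $\eta-c$ does not vanish on them. It therefore has a constant sign on each. Every point of $\{\pi=p\}$ is a limit along segments of points from either set. The two signs must differ, since otherwise $c$ would be an extreme value. By continuity, $\{\eta=c\}=\{\pi=p\}$.

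Thus each interior level set is a whole fiber of $\pi$ or of $\mu$. Every fiber of $\pi$ meets every fiber of $\mu$, so all interior level sets are of one kind, say fibers of $\pi$. If $\eta$ varied on some fiber of $\pi$, it would take an interior value there, and that fiber would be a level set, a contradiction. Hence $\eta$ is a function of $\pi$. It is one-to-one because distinct fibers of $\pi$ contain points with different values of $\mu$. ∎

Now let $\eta$ be sufficient with all $d_k=1$. We choose $\xi_K,\ldots,\xi_1$ in turn. Suppose $\xi_{k+1},\ldots,\xi_K$ have been chosen. A *leaf* in $\mathcal Q_k$ is the set of laws with given nuisance functions $\xi_{k+1},\ldots,\xi_K$. For $k=K$, there is a single leaf.

Call a leaf and its members *regular* if, for each $j>k$ with $\xi_j=\mu_j$, this function is nonconstant in $z_j$ for almost all earlier histories. The induction hypothesis is that $\eta$ and $\xi$ define the same equivalence relation on the regular laws in $\mathcal Q_{k+1}$.

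*Step 1: the structure of a leaf.* Backward induction in (3) shows that mixing laws from one level set of $\xi$ has zero gap and stays in that level set. Indeed, the covariance vanishes, a common $\pi_j$ is preserved by mixing, and a common $\mu_j$ is preserved because the gap is zero. So a leaf is convex, and $Q(D_k)\mu_k(Q)$ is affine on it. Both $\pi_k$ and $\mu_k$ are therefore ratios of affine functions.

Two operations preserve a regular leaf. First, let $Q^{(v)}$ result from multiplying the density by $v>0$ on $D_k$ and renormalizing. This moves $\pi_k$ through all of $(0,1)$ and leaves $\mu_k$ unchanged.

Second, let $j\ge k$ be the smallest index with $\xi_{j+1}=\mu_{j+1}$, using the convention $\xi_{K+1}=\mu_{K+1}=Z_{K+1}=Y$. Let $Q^\pm$ result from multiplying the density by
$$
1\pm\tfrac12\,\mathbb I(D_j)(\mu_{j+1}-\mu_j),
$$
with the regressions evaluated at the observed history. In the time-ordered factorization of $Q$, this changes only the conditional law of $Z_{j+1}$. It preserves all propensity scores and all $\mu_i$ with $i>j$, and hence the leaf. It changes $\mu_j$ by plus or minus half the conditional variance of $\mu_{j+1}$, which is positive by regularity and assumption 1. So $\mu_k(Q^-)<\mu_k(Q)<\mu_k(Q^+)$.

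It follows that the range of $(\pi_k,\mu_k)$ on the leaf is a product of open intervals. By induction, all members of the leaf have the same nuisance functions $\eta_{k+1},\ldots,\eta_K$. Proposition 1 and Lemma 3 now show that, on this leaf, $\eta_k$ is a one-to-one function of $\pi_k$ or of $\mu_k$.

*Step 2: the choice is the same on all regular leaves.* Let $k<K$. The first case holds exactly when $\eta_k(Q^{(2)})\ne\eta_k(Q)$. The second holds exactly when $\eta_k(Q^+)\ne\eta_k(Q)$. Both are open conditions along any path on which $Q$, $Q^{(2)}$, and $Q^+$ move continuously within some $\mathcal Q_k^\epsilon$. It suffices to join every regular law to one fixed law by such a path of regular laws.

Fix regular $R,R'\in\mathcal Q_{k+1}$ with different values of $\mu_{k+1}$. Let $R_z$ equal $R$ or $R'$ according as the first coordinate of $z$ lies in $(2^{-i-1},2^{-i}]$ for an even or an odd $i$. Starting from a regular $Q$, replace $Q_z$ by $R_z$ wherever the first coordinate is at most $\tau$, and let $\tau$ run from 0 to 1. Then move the marginal density of $Z_{k+1}$ linearly to the uniform density.

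All conditional laws on this path are regular. For $\tau>0$, the function $z\mapsto\mu_{k+1}(Q_z)$ is nonconstant by construction. So the whole path is regular. It is continuous in total variation, has a common positivity constant, and its bounded regressions vary continuously in measure. Hence $Q^{(2)}$ and $Q^+$ also move continuously, with a common positivity constant.

Let $\xi_k$ be the common choice. Steps 1 and 2 give the induction hypothesis at stage $k$. Every nondegenerate law in $\mathcal Q_1$ is regular, which completes the proof. ∎

## D Proof of Proposition 3

**Lemma 4.** *Let $L_1,\ldots,L_p$ be pairwise nonproportional linear forms in $\lambda$ with strictly positive coefficients. Let $N_1,\ldots,N_p$ be quadratic forms with no square terms. If $\sum_jN_j/L_j=0$ on the open simplex, then every $N_j$ is zero.*

*Proof.* By homogeneity, the identity holds on the positive orthant, and hence as an identity of rational functions. Clearing denominators shows that $L_j$ divides $N_j\prod_{i\ne j}L_i$. So $N_j=L_jH$ for a linear form $H$. Comparing coefficients of $\lambda_i^2$ shows that every coefficient of $H$ is zero. ∎

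By Lemma 1, sufficiency for the CDE means that $g_1^a=g_1^{a'}$ for all finite mixtures within a level set.

Suppose this holds, and let $Q,Q'\in\mathcal Q_2$ share $\eta_2$. Let $\bar Q$ be their equal mixture, with gaps $g_2^b$. Take $Z$ uniform. Apply the construction of Lemma 2, with $\lambda=1/2$, on one half of the cube, and use an arbitrary fixed $R\in\mathcal Q_2$ on the other half. The two resulting laws share a level set and have the same distribution of $A$. By (3), their equal mixture has
$$
g_1^b=\frac{\bar Q(A=b)}{\bar Q(A=b)+R(A=b)}\,g_2^b.
$$
Varying $R$ changes the ratio of the two coefficients, so $g_2^a=g_2^{a'}=0$. By (3) and (5), $\Delta\pi_2^b\Delta\mu_2^b=0$ for each $b$. This proves that condition 1 is necessary.

Now assume condition 1. For any mixture within a level set $S\subset\mathcal Q_1$,
$$
g_1^b=-\frac{\sum_{i<j}\lambda_i\lambda_j\,\Delta_{ij}\pi_1^b\,\Delta_{ij}\mu_1^b}{\sum_i\lambda_i\pi_1^b(Q^i)}.
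$$
If $\pi_1^a/\pi_1^{a'}$ varies on $S$, enlarge any finite family to include two laws with different ratios. Lemma 4 then shows that the gaps always agree if and only if $\Delta\pi_1^b\Delta\mu_1^b=0$ for both $b$ and all pairs. This is option (i).

If the ratio is constant, the gaps always agree if and only if $\Delta\pi_1^a\,\Delta(\mu_1^a-\mu_1^{a'})=0$ for all pairs. This means that both propensity scores are constant or the contrast is constant. Given a constant ratio, that is equivalent to condition 2. ∎

## E Proof of Proposition 4

The first assertion is Lemma 1 with level sets as cells. Its proof does not require $Z$ to be continuous, and the restricted class of laws is still convex.

Apply (3) and (5) at both stages. With $r=sw$, the density of $(A=a,Z)$, we have $s_is_j\Delta_{ij}w=-r_ir_j\Delta_{ij}\pi_2$. This gives
$$
\pi_1(\bar Q)\,g_1=\int\frac{\sum_{i<j}\lambda_i\lambda_j\,s_is_j\,\Delta_{ij}w\,\Delta_{ij}\mu_2}{\sum_i\lambda_is_i}\,dz-\frac{\sum_{i<j}\lambda_i\lambda_j\,\Delta_{ij}\pi_1\,\Delta_{ij}\mu_1}{\sum_i\lambda_i}. \tag{7}
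$$

*Part 1.* The stated condition makes both terms of (7) vanish.

Conversely, suppose $S$ is flat. Its convex hull is then flat as well. Let $Q^0,Q^1\in S$ have a one-to-one ratio $s_1/s_0$. For $Q$ in the convex hull, define
$$
\alpha_Q=s(w-w_0),\qquad\beta_Q=s(\mu_2-\mu_{2,0}),\qquad\ell_Q=s/s_0-1,
$$
where the subscript 0 refers to $Q^0$. These are bounded functions of $z$, and they are affine in $Q$.

Apply (7) to $Q^0$ and $Q$ with weights $(1-\tau,\tau)$, and divide by $\tau(1-\tau)$. It follows that
$$
\int\frac{\alpha_Q\beta_Q}{s(1+\tau\ell_Q)}\,dz
$$
does not depend on $\tau$. Expanding near $\tau=0$ gives $\int\alpha_Q\beta_Q\ell_Q^j/s\,dz=0$ for all $j\ge1$. Since $1/s_0=(1+\ell_Q)/s$, we obtain
$$
\int\frac{\alpha_Q\beta_Q}{s_0}\,\ell_Q^j\,dz=0,\qquad j\ge1. \tag{8}
$$

Along the segment $(1-t)Q^1+tQ$, write $\alpha\beta=c_0+c_1t+c_2t^2$. Suppose $c_i$ is the first coefficient that is not almost everywhere zero. The coefficient of $t^i$ in (8) gives
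$$
\int c_i\,\ell_{Q^1}^j/s_0\,dz=0,\qquad j\ge1.
$$
The bounded function $\ell_{Q^1}$ is one-to-one, so it generates the Borel sets, and polynomials in it are dense in $L_2$. Hence $c_i\ell_{Q^1}=0$ almost everywhere. As $\ell_{Q^1}$ has at most one zero, $c_i=0$, a contradiction. Thus $\alpha_Q\beta_Q=0$ almost everywhere for every $Q$ in the convex hull.

Applying this to $Q$, $Q'$, and their midpoint gives $\alpha_Q\beta_{Q'}+\alpha_{Q'}\beta_Q=0$. Multiplying by $\alpha_Q$ shows that $\alpha_Q\beta_{Q'}=0$. Let $E$ be the essential union of the sets $\{\alpha_Q\ne0\}$, $Q\in S$. Then all laws in $S$ share $\mu_2$ on $E$ and $w$ off $E$. The first term of (7) therefore vanishes, so $\Delta\pi_1\Delta\mu_1=0$ for all pairs. One of $\pi_1,\mu_1$ is thus constant.

*Part 2.* The second term of (7), including its sign, is the summand for the index $*$. Within a block $C$, write $s_i(z)=\sigma_ic_z$, with $c_z$ independent of the law. The block contributes
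$$
\frac{\sum_{i<j}\lambda_i\lambda_j\sigma_i\sigma_j\sum_{z\in C}c_z\,\Delta_{ij}w(z)\,\Delta_{ij}\mu_2(z)}{\sum_i\lambda_i\sigma_i}.
$$
Any finite subset of $S$ can be enlarged to a finite subset for which the denominators of different blocks are nonproportional. By Lemma 4, $S$ is flat if and only if
$$
\langle\Delta w,\Delta\mu_2\rangle=0\quad\text{on every block, for every pair in }S. \tag{9}
$$

It remains to solve (9), which is standard linear algebra. Fix a block and one law in $S$. Let $H\subset\mathbb R^C\times\mathbb R^C$ be spanned by the differences $(\Delta w,\Delta\mu_2)$ from that law. Polarizing (9) gives
$$
\langle u,v'\rangle+\langle u',v\rangle=0\qquad\text{for all }(u,v),(u',v')\in H.
$$
Let $V$ be the projection of $H$ on its first factor. If $(0,v)\in H$, then $v\perp V$. So $Tu=\Pi v$, for $(u,v)\in H$, defines a linear map on $V$, and the last display says that it is skew-adjoint. The two vectors in the proposition are then constant on $S$.

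Conversely, if they are constant, then $\Delta w\in V$ and $\langle\Delta w,\Delta\mu_2\rangle=\langle\Delta w,T\Delta w\rangle=0$. ∎

*The approximation claim in Section 6.* Let $f$ be the density of $Z$ given $A=a$. Let $h$ be a one-to-one Borel map from the cube into $[\gamma,2\gamma]$, where $0<\gamma<1/4$. With $E_t$ as in Lemma 2, on a sphere of large enough dimension, put $\sigma_t=2\mathbb I_{E_t}-1$. Replace $f$ by the density proportional to $f(1+\sigma_th)$.

The Borsuk–Ulam theorem gives a $t$ at which the finitely many summaries agree for $t$ and $-t$, and $\int f\sigma_th\,dz=0$. The two laws lie in one level set. Their ratio $s'/s=(1+\sigma_th)/(1-\sigma_th)$ is one-to-one, because it determines $|\sigma_th|=h$. Both laws converge to the original law as $\gamma\to0$. ∎
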